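\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label=\normalfont{(\Roman*)},leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fl}{\underline{f}}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of the Estimation Error Bound\\
for Sparse Feature-Based Newsvendor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse newsvendor policy sets the order quantity from at most $d$ of $D$
available features. Yuan and Wang proved that the cardinality-constrained,
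ridge-regularized empirical policy estimates the true coefficients at rate
$\sqrt{(d\log(eD/d)+\log(1/\delta))/n}$ with probability $1-\delta$. Their proof
combines a curvature bound for the population risk with a chaining argument. We
give a one-page proof that needs neither. The triangle inequality, applied to the
few observations whose noise is close to zero, bounds the increase in empirical
cost from below by a linear function of a single sample mean. This mean does not
depend on the policy, so Cauchy--Schwarz handles all policies at once. The only
concentration result used is Hoeffding's inequality for vectors, which we also
prove. All constants are explicit, and the noise need not have any moments.
\end{abstract}

\section{Introduction}

A newsvendor orders stock before demand is known and pays for every unit of
shortage or surplus. When past demands are recorded together with features, a
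linear ordering rule can be fitted by minimizing the historical cost
\cite{BanRudin}. This is a quantile regression problem \cite{KoenkerBassett}.
Yuan and Wang \cite{YuanWang} studied the version in which the rule may use only
$d$ features. Their main statistical result \cite[Theorem~4]{YuanWang} bounds the
estimation error of the fitted rule, and their out-of-sample and support recovery
guarantees build on it.

The difficulty is that the cost is piecewise linear, so the empirical objective
has no curvature to exploit. The usual remedy is to find curvature in the
population risk and then transfer it to the sample, uniformly over all policies.
In \cite{YuanWang}, the first step uses Knight's identity. The second uses a
packing bound in the radial variable, a covering bound for sparse directions,
Dudley's entropy integral, symmetrization, and McDiarmid's inequality. This leads
us to ask:
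\begin{quote}
\centering\bfseries
Can the error bound be read directly from the empirical cost, without
empirical process theory?
\end{quote}
We show that it can. The paper contains the following.
\begin{enumerate}
\item \textbf{A direct proof.}
We single out the observations whose noise lies in a band around zero that has
probability of the same order as the target error. On the band, moving away from
the true policy raises the cost in every direction, by the triangle inequality.
Off the band, we use the tangent line of the cost. The resulting lower bound is
linear in one fixed random vector, and one concentration inequality finishes the
proof.
\item \textbf{Explicit guarantees.}
We obtain the theorem of \cite{YuanWang} with explicit constants, for every
feasible policy whose objective value is at most that of the true policy. Like
the proof in \cite{YuanWang}, ours needs a minimum sample size. We state this
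condition and show that the theorem is false without one.
\end{enumerate}

\subsection{Related Works}

\noindent\textbf{Sparse Quantile Regression.}
In fixed dimension, convexity gives short proofs of limit theorems for least
absolute deviations \cite{Pollard,Knight}. Finite-sample bounds for sparse
quantile regression were obtained by Belloni and Chernozhukov \cite{Belloni} for
the $\ell_1$ penalty and by Chen and Lee \cite{ChenLee} for $\ell_0$ methods.
Both use empirical process theory. Our model, our assumptions, and our treatment
of the ridge term are those of \cite{YuanWang}.

\smallskip
\noindent\textbf{Convex Lipschitz Losses.}
The shortest earlier route to the theorem that we know is the localization method
for convex Lipschitz losses; see Alquier, Cottet, and Lecu\'e \cite{Alquier} and
Chinot, Lecu\'e, and Lerasle \cite{Chinot}. Adapted to the present problem, it
reduces to a sphere by convexity, proves a quadratic lower bound for the
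population risk there, and controls the empirical process by symmetrization, the
contraction principle, and a concentration inequality for suprema. This already
avoids chaining. Our proof uses none of these five steps, at the price of a larger
constant (Remark~\ref{rem:constants}).

\smallskip
\noindent\textbf{Robust Regression.}
The closest ideas come from robust regression, where observations with small
noise are routinely treated separately. Karmalkar and Price \cite{Karmalkar}
apply the same triangle inequality to the uncorrupted observations in $\ell_1$
regression. For the Huber loss, Tsakonas et al.\ \cite{Tsakonas} and d'Orsi,
Novikov, and Steurer \cite{dOrsi} obtain curvature from the Gram matrix of the
small-noise observations and compare it with a mean-zero gradient. The latter
paper also uses a noise interval with equal mass on the two sides of zero. What we
add is that, when the interval shrinks at the target rate, these devices give that
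rate for the nonsmooth quantile loss with no net and no localization. The vector
form of Hoeffding's inequality, and the use of $\cosh$ to prove it, are taken from
Pinelis \cite{Pinelis}.

\smallskip
\noindent\textbf{Notations.}
We write $[D]=\{1,\ldots,D\}$. For a vector $u$, $\|u\|_0$ counts its nonzero
entries, $u[j]$ is its $j$-th entry, and $u_T$ is its restriction to the
coordinates in $T$. A tuple of vectors, matrices, and scalars is identified with
the list of all its entries, with Euclidean inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. Thus
$\langle zz^\top,vv^\top\rangle=(z^\top v)^2$ and $\|zz^\top\|_2=\|z\|_2^2$.

\section{Problem Setup}

Let $b,h>0$ be the unit shortage and holding costs, and put $\tau=b/(b+h)$. When
demand minus the order quantity equals $u$, the cost is
\begin{equation}\label{eq:loss}
\ell(u)=b\max\{u,0\}+h\max\{-u,0\}=\frac{b+h}{2}\big(|u|+(2\tau-1)u\big).
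\end{equation}
The data $(x_i,y_i)$, $i\in[n]$, are independent draws from the model
\[
Y=(\omega^*)^\top X+c^*+\varepsilon ,
\]
in which $\varepsilon$ is independent of $X\in\R^D$ and the support $S^*$ of
$\omega^*$ has size $d\ge1$. Let $\varepsilon_i$ be the noise of the $i$-th
observation, and set $\widetilde X=(X^\top,1)^\top$ and
$\widetilde x_i=(x_i^\top,1)^\top$. For a ridge parameter $\gamma_n>0$, the
estimator $(\widehat\omega_n,\widehat c_n)$ is any solution of
\begin{equation}\label{eq:erm}
\min_{\omega,c:\ \|\omega\|_0\le d}\
J(\omega,c):=\cR_n(\omega,c)+\frac{\|\omega\|_2^2}{2\gamma_n},
\qquad
\cR_n(\omega,c):=\frac1n\sum_{i=1}^n\ell(y_i-\omega^\top x_i-c).
\end{equation}
The error vector of a policy is
$\Delta(\omega,c)=(\omega-\omega^*,\,c-c^*)\in\R^{D+1}$.

Section~\ref{sec:stat} states the error bound and its consequences, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} contains the
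entire proof of the error bound. The remaining appendices prove the corollaries.

\section{Statistical Performance Guarantees}\label{sec:stat}

We work under Assumption~1 of \cite{YuanWang}, omitting its requirement that
$\E|\varepsilon|<\infty$.

\begin{assumption}[Noise and Features]\label{ass:data}
There are constants $r_0,\fl,K,\kappa>0$ such that:
\begin{enumerate}
\item\label{ass:quantile}
the distribution function $F_\varepsilon$ of the noise has
$F_\varepsilon(0)=\tau$;
\item\label{ass:density}
the noise has a density, which is at least $\fl$ on $[-r_0,r_0]$;
\item\label{ass:bounded}
$\|\widetilde X\|_2\le K$ almost surely;
\item\label{ass:RE}
$\E[(u^\top X+t)^2]\ge\kappa(\|u\|_2^2+t^2)$ whenever $\|u\|_0\le2d$ and
$t\in\R$.
\end{enumerate}
\end{assumption}
Since the last coordinate of $\widetilde X$ equals one, \ref{ass:bounded} and
\ref{ass:RE} imply $\kappa\le1\le K$.

Part~(I) of the next theorem is the explicit bound that the proof produces.
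Part~(II) is \cite[Theorem~4]{YuanWang}, with the sample size condition of its
proof written out.

\begin{theorem}[Estimation Error Bound]\label{thm:main}
Let Assumption~\ref{ass:data} hold and fix $\delta\in(0,1)$.
\begin{enumerate}
\item Define
\begin{equation}\label{eq:eta}
\eta=9K\sqrt{\frac{\log(2/\delta)}{n}}+\frac{2\|\omega^*\|_2}{(b+h)\gamma_n},
\qquad
r_n=\frac{4K^2}{\fl\kappa^2}\,\eta ,
\end{equation}
and suppose that $\eta\le\fl\kappa r_0/K$. With probability at least $1-\delta$,
every $(\omega,c)$ with $\|\omega\|_0\le d$ and $J(\omega,c)\le J(\omega^*,c^*)$
satisfies $\|\Delta(\omega,c)\|_2<r_n$.
\item Suppose that $\frac1{2\gamma_n}\le A\sqrt{d\log(eD/d)/n}$ for a constant
$A$, and put
\[
\psi_n=\sqrt{\frac{d\log(eD/d)+\log(1/\delta)}{n}},
\qquad
C=9K+\frac{4A\|\omega^*\|_2}{b+h}.
\]
If $n$ is large enough that $C\psi_n\le\fl\kappa r_0/K$, then with probability at
least $1-\delta$,
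\[
\left\|\begin{pmatrix}\widehat\omega_n-\omega^*\\
\widehat c_n-c^*\end{pmatrix}\right\|_2
\le\frac{4CK^2}{\fl\kappa^2}\sqrt{\frac{d\log(eD/d)+\log(1/\delta)}{n}} .
\]
\end{enumerate}
\end{theorem}
We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Two remarks compare
it with the original.

\begin{remark}[Sample Size]\label{rem:sample}
The statement in \cite{YuanWang} does not display a sample size condition, but its
proof assumes that
\[
C_1\sqrt{\frac{d\log(eD/d)+1+\log(2/\delta)}{n}}\le\frac{(b+h)\fl\kappa r_0}{4K}
\]
for an unspecified constant $C_1$ depending on $b,h,K,\|\omega^*\|_2$. With
$C_1=(b+h)C/4$, this implies the condition in Part~(II).

Some such condition is necessary. Take $b=h=D=d=\omega^*=1$ and $c^*=0$. Let $X$ be
a uniform random sign, and let $\varepsilon$ be uniform on $[-2,1]\cup[M,M+1]$,
where $M>1$. For every $M$, the noise is bounded and Assumption~\ref{ass:data}
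holds with $r_0=\kappa=1$, $\fl=1/4$, and $K=\sqrt2$. With probability $4^{-n}$,
all $\varepsilon_i$ are at least $M$. At a solution of \eqref{eq:erm} some residual
is nonpositive, since otherwise a larger intercept would lower $J$. On this event,
therefore, $\widetilde x_i^\top\Delta(\widehat\omega_n,\widehat c_n)\ge M$ for some
$i$, and the error is at least $M/\sqrt2$. As $M$ is arbitrary, no bound of the
stated form can hold when $\delta<4^{-n}$.
\end{remark}

\begin{remark}[Constants]\label{rem:constants}
The theorem of \cite{YuanWang} asserts a constant depending only on
$b,h,r_0,\fl,\kappa,K,\|\omega^*\|_2$, with $A$ regarded as fixed, and Part~(II)
supplies one. The dependence on these parameters is not optimized. The proof in
\cite{YuanWang} and the localization method give a factor $1/\kappa$ where we have
$K^2/\kappa^2$. Note also that \ref{ass:bounded} and \ref{ass:RE} force
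$\kappa(D+1)\le\E\|\widetilde X\|_2^2\le K^2$. Hence constants involving $K$ and
$\kappa$ depend implicitly on the dimension, both here and in \cite{YuanWang}. Our
proof does not use this inequality.
\end{remark}

In fact, it suffices to bound the features $2d$ at a time. This weaker assumption
places no restriction on $D$. For example, independent uniform signs satisfy it
with $K^2=2d+1$ and $\kappa=1$.

\begin{corollary}[Sparse Boundedness]\label{cor:sparse}
Replace Assumption~\ref{ass:data}\ref{ass:bounded} by the condition that
$\|X_T\|_2^2+1\le K^2$ almost surely for all $T\subseteq[D]$ with $|T|\le2d$. Then
Theorem~\ref{thm:main}(I) holds with $d\log(eD/d)+\log(2/\delta)$ in place of
$\log(2/\delta)$ in \eqref{eq:eta}.
\end{corollary}

For completeness we recover the two corollaries of \cite{YuanWang}. The first
concerns the population risk $\cR(\omega,c)=\E\,\ell(Y-\omega^\top X-c)$. It
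combines Theorem~\ref{thm:main} with a textbook generalization bound, which plays
no role in the theorem itself.

\begin{corollary}[Out-of-Sample Performance]\label{cor:risk}
In the setting of Theorem~\ref{thm:main}(I), suppose that
$\E|\varepsilon|<\infty$. With probability at least $1-2\delta$,
\[
0\le\cR(\widehat\omega_n,\widehat c_n)-\min_{\|\omega\|_0\le d,\ c}\cR(\omega,c)
\le\frac{2(b+h)K^2}{\fl\kappa^2}\,\eta^2 .
\]
In the setting of Part~(II), the right-hand side is $\mathcal O(\psi_n^2)$.
\end{corollary}

\begin{corollary}[Support Recovery]\label{cor:support}
In the setting of Theorem~\ref{thm:main}(I), suppose that
$r_n\le\min_{j\in S^*}|\omega^*[j]|$. With probability at least $1-\delta$, the
support of $\widehat\omega_n$ is $S^*$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The estimation error bound for the sparse feature-based newsvendor follows from a
pointwise inequality for the absolute value and the concentration of one sample
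mean. The observations with nearly zero noise do the work usually assigned to the
curvature of the population risk. We do not know whether an equally short argument
can remove the extra factor $K^2/\kappa$ noted in Remark~\ref{rem:constants}.

\begin{thebibliography}{99}\small

\bibitem{Alquier}
P.~Alquier, V.~Cottet, and G.~Lecu\'e (2019).
Estimation bounds and sharp oracle inequalities of regularized procedures with
Lipschitz loss functions. \emph{Annals of Statistics} 47. arXiv:1702.01402.

\bibitem{BanRudin}
G.-Y.~Ban and C.~Rudin (2019).
The big data newsvendor: Practical insights from machine learning.
\emph{Operations Research} 67(1):90--108.

\bibitem{Belloni}
A.~Belloni and V.~Chernozhukov (2011).
$\ell_1$-penalized quantile regression in high-dimensional sparse models.
\emph{Annals of Statistics} 39(1):82--130.

\bibitem{ChenLee}
L.-Y.~Chen and S.~Lee (2023).
Sparse quantile regression. \emph{Journal of Econometrics} 235. arXiv:2006.11201.

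\bibitem{Chinot}
G.~Chinot, G.~Lecu\'e, and M.~Lerasle (2020).
Robust statistical learning with Lipschitz and convex loss functions.
\emph{Probability Theory and Related Fields} 176. arXiv:1810.01090.

\bibitem{dOrsi}
T.~d'Orsi, G.~Novikov, and D.~Steurer (2021).
Consistent regression when oblivious outliers overwhelm.
\emph{International Conference on Machine Learning}. arXiv:2009.14774.

\bibitem{Karmalkar}
S.~Karmalkar and E.~Price (2019).
Compressed sensing with adversarial sparse noise via L1 regression.
\emph{Symposium on Simplicity in Algorithms}. arXiv:1809.08055.

\bibitem{Knight}
K.~Knight (1998).
Limiting distributions for $L_1$ regression estimators under general conditions.
\emph{Annals of Statistics} 26(2):755--770.

\bibitem{KoenkerBassett}
R.~Koenker and G.~Bassett (1978).
Regression quantiles. \emph{Econometrica} 46(1):33--50.

\bibitem{Pinelis}
I.~Pinelis (1994).
Optimum bounds for the distributions of martingales in Banach spaces.
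\emph{Annals of Probability} 22(4):1679--1706.

\bibitem{Pollard}
D.~Pollard (1991).
Asymptotics for least absolute deviation regression estimators.
\emph{Econometric Theory} 7:186--199.

\bibitem{SSBD}
S.~Shalev-Shwartz and S.~Ben-David (2014).
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press.

\bibitem{Tsakonas}
E.~Tsakonas, J.~Jald\'en, N.~D.~Sidiropoulos, and B.~Ottersten (2014).
Convergence of the Huber regression M-estimate in the presence of dense outliers.
\emph{IEEE Signal Processing Letters} 21.

\bibitem{YuanWang}
Z.~Yuan and J.~Wang (2026).
Variable selection for feature-based newsvendor. arXiv:2609.01544.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need one standard lemma, a special case of a result of Pinelis \cite{Pinelis}.
We include a proof so that the argument relies on no cited result.

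\begin{lemma}[Hoeffding's Inequality for Vectors]\label{lem:hoeffding}
Let $Z_1,\ldots,Z_n$ be independent mean-zero random vectors in a Euclidean space,
with $\|Z_i\|_2\le B$. For every $t>0$,
\[
\Prob\Big(\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|_2\ge t\Big)\le2e^{-nt^2/(2B^2)} .
\]
\end{lemma}

\begin{proof}
Let $\lambda=t/B^2$. The function $g(x)=\cosh(\lambda\sqrt x)$ is a power series
with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. For
a fixed vector $s$, we have
$\|s+Z_i\|_2^2\le\|s\|_2^2+2\langle s,Z_i\rangle+B^2$. The right-hand side lies
between $(\|s\|_2-B)^2$ and $(\|s\|_2+B)^2$, and its mean is the midpoint of this
interval. Bounding $g$ by its chord gives
\[
\E\cosh(\lambda\|s+Z_i\|_2)
\le\tfrac12g\big((\|s\|_2-B)^2\big)+\tfrac12g\big((\|s\|_2+B)^2\big)
=\cosh(\lambda\|s\|_2)\cosh(\lambda B).
\]
By independence and induction,
$\E\cosh(\lambda\|\sum_iZ_i\|_2)\le\cosh^n(\lambda B)\le e^{n\lambda^2B^2/2}$.
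Now apply Markov's inequality and $\cosh(\lambda nt)\ge e^{\lambda nt}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For Part~(I), put
\[
z_i=\widetilde x_i/K,\qquad k=\kappa/K^2,\qquad q=K\eta/\kappa .
\]
Then $\|z_i\|_2\le1$, $k\le1$, $0<q\le\fl r_0$, and $r_n=4q/(\fl Kk)$.

\medskip
\noindent\textbf{Step 1: The band.}
Since $F_\varepsilon$ is continuous, $F_\varepsilon(\varepsilon_i)$ is uniform on
$[0,1]$. Define
\[
W_i=\mathbf 1\{|F_\varepsilon(\varepsilon_i)-\tau|<q\},
\qquad
\xi_i=(1-W_i)\sgn(\varepsilon_i)+2\tau-1 .
\]
As $q/\fl\le r_0$, the density bound gives $F_\varepsilon(-q/\fl)\le\tau-q$ and
$F_\varepsilon(q/\fl)\ge\tau+q$. Hence the band $(\tau-q,\tau+q)$ lies in $[0,1]$,
and $W_i=1$ implies $|\varepsilon_i|\le q/\fl$. Because $F_\varepsilon(0)=\tau$,
the noise is positive above the band and negative below it. Therefore
\begin{equation}\label{eq:means}
\E W_i=2q,\qquad \E\xi_i=(1-\tau-q)-(\tau-q)+2\tau-1=0 .
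\end{equation}

\noindent\textbf{Step 2: One sample mean.}
Let $V_i=(-\xi_iz_i,\ W_iz_iz_i^\top,\ W_i)$ and $\overline V=\frac1n\sum_iV_i$.
We have $|\xi_i|\le2$ when $W_i=0$ and $|\xi_i|\le1$ when $W_i=1$, so
$\|V_i\|_2^2\le\xi_i^2+2W_i\le4$. Apply Lemma~\ref{lem:hoeffding} to $V_i-\E V_i$
with $B=4$. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\|\overline V-\E V_1\|_2<6\sqrt{\log(2/\delta)/n}.
\end{equation}
The rest of the proof is deterministic and takes place on this event.

\medskip
\noindent\textbf{Step 3: Distant policies cost more.}
Take any $(\omega,c)$ with $\|\omega\|_0\le d$ and
$a:=\|\Delta(\omega,c)\|_2\ge r_n$, and let $v=\Delta(\omega,c)/a$. The $i$-th
residual of this policy is $\varepsilon_i-t_i$, where $t_i=Ka\,z_i^\top v$. For
all real $u$ and $t$,
\[
|u-t|-|u|\ge-\sgn(u)\,t
\qquad\text{and}\qquad
|u-t|-|u|\ge|t|-2|u| .
\]
Use the first inequality when $W_i=0$ and the second when $W_i=1$. By
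\eqref{eq:loss},
\[
\frac{2}{b+h}\big[\ell(\varepsilon_i-t_i)-\ell(\varepsilon_i)\big]
\ge-\xi_it_i+W_i\big(|t_i|-2q/\fl\big).
\]
Here $|t_i|\ge Ka\,(z_i^\top v)^2$ because $|z_i^\top v|\le1$, and
$2q/\fl\le Ka\,k/2$ because $a\ge r_n$. So the right-hand side is at least
\[
Ka\Big[-\xi_i\,z_i^\top v+W_i(z_i^\top v)^2-W_i\,k/2\Big]
=Ka\,\langle V_i,\phi\rangle,
\qquad \phi:=(v,\ vv^\top,\ -k/2).
\]
Note that $\|\phi\|_2=\sqrt{2+k^2/4}\le3/2$. The pair $(\xi_1,W_1)$ is independent
of $z_1$, and $\|\omega-\omega^*\|_0\le2d$. Thus \eqref{eq:means} and
Assumption~\ref{ass:data}\ref{ass:RE} give
\[
\langle\E V_1,\phi\rangle
=2q\big(v^\top\E[z_1z_1^\top]\,v-k/2\big)\ge qk=\eta/K .
\]
Averaging over $i$ and applying Cauchy--Schwarz with \eqref{eq:event}, we obtain
\begin{align*}
\cR_n(\omega,c)-\cR_n(\omega^*,c^*)
&\ge\frac{(b+h)Ka}{2}\,\langle\overline V,\phi\rangle\\
&>\frac{(b+h)a}{2}\Big(\eta-9K\sqrt{\log(2/\delta)/n}\Big)
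=\frac{a\|\omega^*\|_2}{\gamma_n}.
\end{align*}
The ridge term decreases by at most $a\|\omega^*\|_2/\gamma_n$, since
\begin{equation}\label{eq:ridge}
\|\omega^*\|_2^2-\|\omega\|_2^2
\le2\langle\omega^*,\omega^*-\omega\rangle
\le2\|\omega^*\|_2\,\|\Delta(\omega,c)\|_2 .
\end{equation}
Hence $J(\omega,c)>J(\omega^*,c^*)$, which proves Part~(I).

\medskip
For Part~(II), the inequality $d\log(eD/d)\ge1>\log2$ gives $\eta\le C\psi_n$, so
Part~(I) applies. It covers $(\widehat\omega_n,\widehat c_n)$ because
$(\omega^*,c^*)$ is feasible for \eqref{eq:erm}.
\end{proof}

\section{Proof of Corollary~\ref{cor:sparse}}

For each $S\subseteq[D]$ with $|S|=d$, the model restricted to the features in
$S\cup S^*$ satisfies Assumption~\ref{ass:data}. Apply Theorem~\ref{thm:main}(I)
to it with failure probability $\delta(eD/d)^{-d}$. There are
$\binom Dd\le(eD/d)^d$ such sets, and every feasible $\omega$ is supported in one
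of them. A union bound gives the claim. \qed

\section{Proof of Corollary~\ref{cor:risk}}

We use the following case of \cite[Theorem~26.12]{SSBD}. Let
$(\widetilde x_i,\varepsilon_i)$, $i\in[n]$, be independent copies of
$(\widetilde X,\varepsilon)$, where $\|\widetilde X\|_2\le K$. Let $\varphi(t,u)$
be $L$-Lipschitz in $t$ with $\varphi(0,u)=0$, and fix $r>0$. Then, with
probability at least $1-\delta$, every $\Delta$ with $\|\Delta\|_2\le r$ satisfies
\[
\E\,\varphi(\widetilde X^\top\Delta,\varepsilon)
\le\frac1n\sum_{i=1}^n\varphi(\widetilde x_i^\top\Delta,\varepsilon_i)
+\frac{LKr}{\sqrt n}\Big(2+\sqrt{2\log(2/\delta)}\Big).
\]
Take $\varphi(t,u)=\ell(u-t)-\ell(u)$, $L=b+h$, and $r=r_n$. On the event of
Theorem~\ref{thm:main}(I), the vector $\Delta(\widehat\omega_n,\widehat c_n)$ has
norm at most $r_n$. By optimality and \eqref{eq:ridge}, the empirical average at
this vector is at most $r_n\|\omega^*\|_2/\gamma_n$. Also,
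$2+\sqrt{2\log(2/\delta)}\le4\sqrt{\log(2/\delta)}$. Hence, with probability at
least $1-2\delta$,
\[
\cR(\widehat\omega_n,\widehat c_n)-\cR(\omega^*,c^*)
\le r_n\Big(\frac{\|\omega^*\|_2}{\gamma_n}
+4(b+h)K\sqrt{\frac{\log(2/\delta)}{n}}\Big)
\le\frac{b+h}{2}\,r_n\eta .
\]
It remains to check that $(\omega^*,c^*)$ minimizes $\cR$. By \eqref{eq:loss},
$\varphi(t,\varepsilon)\ge-\frac{b+h}2(\sgn(\varepsilon)+2\tau-1)\,t$. The factor
$\sgn(\varepsilon)+2\tau-1$ has mean zero and is independent of $X$, so
$\E\,\varphi(\widetilde X^\top\Delta,\varepsilon)\ge0$ for every $\Delta$. \qed

\section{Proof of Corollary~\ref{cor:support}}

We argue as in \cite{YuanWang}. On the event of Theorem~\ref{thm:main}(I), each
$j\in S^*$ has $|\widehat\omega_n[j]-\omega^*[j]|<r_n\le|\omega^*[j]|$, so
$\widehat\omega_n[j]\ne0$. These $d$ coordinates exhaust the sparsity budget, so
all other coordinates vanish. \qed

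\end{document}
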